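# An Elementary Contraction Proof for Splitting Compositions of Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inclusions $0\in Hx+A(Bx)-b$ with maximal monotone $A$ and $B$ can be treated by the triangular resolvent iteration of Qu, Wu, and Chaffey. Their main theorem turns a spectral bound on a nonnegative gain matrix into contraction in two explicit norms, global linear convergence, and residual error estimates. We prove this theorem, with the same hypotheses, weights, and constants, from the signs of two $2\times2$ determinants and Banach's fixed-point theorem. No Neumann series, $M$-matrix theory, or Schur test is needed. The first determinant also gives the scalar form of the convergence condition. As a supplement, we show that the condition is conservative for positive extrapolation, which answers a question of those authors.

## 1. Introduction

A composition of monotone operators need not be monotone, so the usual convergence theory of resolvent splitting does not cover it. We consider the inclusion

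$$
0\in Hx+A(Bx)-b,\qquad A(Bx):=\bigcup_{y\in Bx}Ay, \tag{1.1}
$$

on a real Hilbert space $\mathcal X$. Here $A$ and $B$ are maximal monotone, $H:\mathcal X\to\mathcal X$ is Lipschitz, and $b\in\mathcal X$. Qu, Wu, and Chaffey [7] introduced an iteration for (1.1) that evaluates the resolvents of $A$ and $B$ separately. They proved that it is a contraction when a gain matrix $L_\theta$ has spectral radius below one [7, Theorem 4.1]. This note gives a more elementary proof of that theorem.

### 1.1. Relation to existing contraction arguments

Fixed-point theorems with a matrix in place of a Lipschitz constant go back to Perov [5]; see also [6]. Diagonal quadratic Lyapunov functions are likewise classical in the study of interconnected systems [1, 4].

The proof in [7] uses two general tools. It obtains positive weights from a lemma on $M$-matrices [7, Lemma 3.6], which rests on convergence of the Neumann series under a spectral-radius bound. It then proves the Hilbert-norm estimate by weighted Cauchy–Schwarz in each row and an interchange of sums. This is the Schur test [10]. A multiport version of the preprint also obtains its weights from the Neumann series [8, Theorem 3.2].

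The closest alternative argument is that of Rantzer [9, Proposition 2]. For a stable nonnegative matrix $L$, he builds the same diagonal weight $P$ and applies $L^{\mathsf T}PL$ to a positive vector. He deduces $L^{\mathsf T}PL\prec P$, without a rate, from the $M$-matrix characterizations in [3]. We borrow this test-vector computation and keep track of its constants, but do not use those characterizations.

### 1.2. Proof mechanism

The matrices $tI-L_\theta$ and $q^2P-L_\theta^{\mathsf T}PL_\theta$, where $q$ is the claimed rate, both have nonpositive off-diagonal entries. Everything we need from them can be read from their diagonals and determinants.

| Step | Earlier arguments | This note |
|---|---|---|
| Positive weights and inverse | Neumann series [7, 8], or results quoted from [3] in [9] | sign of $\det(tI-L_\theta)$ |
| Hilbert-norm estimate | Schur test [7], or a stability criterion for Metzler matrices [9] | sign of $\det(q^2P-L_\theta^{\mathsf T}PL_\theta)$ |
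| Scalar criterion | principal minors and two $M$-matrix characterizations [7] | the first determinant at $t=1$ |

The original proof is already short, and we keep its comparison inequality and the routine deductions from it. The simplification lies in removing the matrix theory in between. The facts about $2\times2$ matrices that replace this theory are standard. In particular, Cramer's formula already appears in the proof of [7, Lemma 3.6(ii)].

### 1.3. Contributions and organization

The note has two contributions.

1. We prove [7, Theorem 4.1] in full, together with its scalar criterion [7, Proposition 4.2], without any result from the theory of nonnegative matrices.
2. For $\theta\in(0,1]$, we give a smaller gain matrix that is valid for the whole problem class. This answers the question about conservatism in [7, Remark 4.7].

Section 2 fixes notation, and Section 3 contains the proof. Section 4 treats positive extrapolation. Appendix A covers any finite number of blocks. The main proof uses neither Section 4 nor the appendix.

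## 2. Triangular splitting and block norms

For $\alpha>0$, the resolvent $J_{\alpha A}:=(I+\alpha A)^{-1}$ is single-valued, everywhere defined, and firmly nonexpansive [2, Chapter 23]. Fix $\alpha,\beta>0$ and $\theta\in[-1,1]$. The iteration of [7] is $z^{k+1}=Tz^k$, where $T$ sends $z=(y,x)\in\mathcal X^2$ to $(y^+,x^+)$ with

$$
y^+=J_{\alpha A}(y-\alpha Hx+\alpha b),\qquad
\bar y=(1+\theta)y^+-\theta y,\qquad
x^+=J_{\beta B}(x+\beta\bar y). \tag{2.1}
$$

By the definition of the resolvent, $Tz=z$ means that $b-Hx\in Ay$ and $y\in Bx$. The second components of the fixed points are therefore exactly the solutions of (1.1).

Inequalities between vectors or matrices are entrywise, $\rho$ denotes the spectral radius, and $\mathbf 1$ is the vector of ones. For a vector $w>0$ and a diagonal matrix $P$ with positive diagonal, put

$$
e(z):=\begin{pmatrix}\|y\|\\ \|x\|\end{pmatrix},\qquad
\|z\|_{w,\infty}:=\max_i\frac{e(z)_i}{w_i},\qquad
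\|z\|_{P,2}^2:=e(z)^{\mathsf T}Pe(z).
$$

Both norms are equivalent to the product norm, and hence complete.

We use Banach's theorem in its usual form [2, Theorem 1.50]. If a self-map $T$ of a Banach space is $q$-Lipschitz with $q<1$, then it has a unique fixed point $z^\star$, and for all $z$ and $k\ge0$,

$$
\|T^kz-z^\star\|\le q^k\|z-z^\star\|,\qquad
\|z-z^\star\|\le\frac{\|z-Tz\|}{1-q}. \tag{2.2}
$$

## 3. Gain-matrix convergence from two determinants

We first prove the convergence theorem and then express its hypothesis as a scalar inequality.

### 3.1. The contraction theorem

**Theorem 3.1 (Two-block contraction; Qu, Wu, and Chaffey).** *Let $H$, $J_{\alpha A}$, and $J_{\beta B}$ be Lipschitz with constants $L_H$, $\ell_A$, and $\ell_B$, where $\ell_A,\ell_B\in[0,1]$. Suppose that $\rho(L_\theta)<1$, where*

$$
L_\theta:=\begin{bmatrix}
\ell_A&\alpha\ell_AL_H\\
\beta\ell_B\big((1+\theta)\ell_A+|\theta|\big)&\ell_B\big(1+\alpha\beta(1+\theta)\ell_AL_H\big)
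\end{bmatrix}.
$$

*Then the following hold for all $z,\tilde z\in\mathcal X^2$.*

*(i) For each $\gamma\in(\rho(L_\theta),1)$, the vector $w_\gamma:=(\gamma I-L_\theta)^{-1}\mathbf 1$ is positive, and*

$$
\|Tz-T\tilde z\|_{w_\gamma,\infty}\le\gamma\|z-\tilde z\|_{w_\gamma,\infty}.
$$

*(ii) The vectors $r:=(I-L_\theta)^{-1}\mathbf 1$ and $s:=(I-L_\theta^{\mathsf T})^{-1}\mathbf 1$ are positive. Set*

$$
P:=\operatorname{diag}\Big(\frac{s_1}{r_1},\frac{s_2}{r_2}\Big),\quad
\eta_r:=\max_i\frac{(L_\theta r)_i}{r_i},\quad
\eta_s:=\max_i\frac{(L_\theta^{\mathsf T}s)_i}{s_i},\quad
q:=\sqrt{\eta_r\eta_s}.
$$

*Then $q<1$ and $\|Tz-T\tilde z\|_{P,2}\le q\|z-\tilde z\|_{P,2}$.*

*(iii) The map $T$ has a unique fixed point $z^\star$. From any starting point,*

$$
\|z^k-z^\star\|_{P,2}\le q^k\|z^0-z^\star\|_{P,2},\qquad
\|z^k-z^\star\|_{P,2}\le\frac{\|z^{k+1}-z^k\|_{P,2}}{1-q}. \tag{3.1}
$$

*In addition,*

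$$
e(z-z^\star)\le(I-L_\theta)^{-1}e(z-Tz). \tag{3.2}
$$

*Proof.* Write $L=L_\theta$ and $v=e(z-\tilde z)$. The Lipschitz bounds applied to (2.1) give

$$
\begin{aligned}
\|y^+-\tilde y^+\|&\le\ell_A(v_1+\alpha L_Hv_2)=(Lv)_1,\\
\|x^+-\tilde x^+\|&\le\ell_B\big(v_2+\beta(1+\theta)(Lv)_1+\beta|\theta|v_1\big)=(Lv)_2.
\end{aligned} \tag{3.3}
$$

*First determinant.* The monic polynomial

$$
D(t):=\det(tI-L)=(t-L_{11})(t-L_{22})-L_{12}L_{21}
$$

has no root in $(\rho(L),\infty)$, so it is positive there. Since $D(L_{ii})\le0$, we have $L_{ii}\le\rho(L)$. Hence, for $t>\rho(L)$, the matrix

$$
(tI-L)^{-1}=\frac1{D(t)}\begin{bmatrix}t-L_{22}&L_{12}\\ L_{21}&t-L_{11}\end{bmatrix} \tag{3.4}
$$

is nonnegative with positive diagonal. Thus $w_\gamma,r,s>0$. Their definitions give $Lw_\gamma<\gamma w_\gamma$, $Lr<r$, and $L^{\mathsf T}s<s$, so $q<1$. If $v\le\delta w_\gamma$, then $Lv\le\gamma\delta w_\gamma$. Together with (3.3), this proves (i).

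*Second determinant.* The symmetric matrix $N:=q^2P-L^{\mathsf T}PL$ has $N_{12}\le0$. Since $Pr=s$,

$$
L^{\mathsf T}PLr\le\eta_rL^{\mathsf T}s\le q^2s=q^2Pr. \tag{3.5}
$$

Thus $Nr\ge0$, that is,

$$
N_{11}r_1\ge|N_{12}|r_2,\qquad N_{22}r_2\ge|N_{12}|r_1.
$$

These inequalities show that $N_{11},N_{22}\ge0$, and their product shows that $\det N\ge0$. Hence $v^{\mathsf T}Nv\ge0$, and (3.3) gives

$$
\|Tz-T\tilde z\|_{P,2}^2\le(Lv)^{\mathsf T}P(Lv)\le q^2v^{\mathsf T}Pv,
$$

which is (ii).

*Fixed point.* By (ii), Banach's theorem gives the unique fixed point and (3.1). The triangle inequality and (3.3) give $e(z-z^\star)\le e(z-Tz)+Le(z-z^\star)$. Move the last term to the left and multiply by $(I-L)^{-1}\ge0$ to obtain (3.2). ∎

**Remark 3.2 (Other gain matrices).** After (3.3), the proof does not use the formula for $L_\theta$. The conclusions therefore hold with any nonnegative $2\times2$ matrix $L$ such that $\rho(L)<1$ and

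$$
e(Tz-T\tilde z)\le Le(z-\tilde z)\quad\text{for all }z,\tilde z. \tag{3.6}
$$

### 3.2. Scalar form of the gain condition

The first determinant also decides when the theorem applies. With Section 4 in mind, let $L(\kappa)$ denote $L_\theta$ with its lower-left entry replaced by $\beta\ell_B\kappa$, where $\kappa\ge0$. Then $L_\theta=L(\kappa_\theta)$ for $\kappa_\theta:=(1+\theta)\ell_A+|\theta|$.

**Proposition 3.3 (Scalar criterion).** *For $\ell_A,\ell_B\in[0,1]$, one has $\rho(L(\kappa))<1$ if and only if*

$$
(1-\ell_A)(1-\ell_B)>\alpha\beta\ell_A\ell_BL_H\big[(1+\theta)(1-\ell_A)+\kappa\big]. \tag{3.7}
$$

*For $\kappa=\kappa_\theta$ the bracket equals $1+\theta+|\theta|$, which recovers [7, Proposition 4.2].*

*Proof.* With $L=L(\kappa)$, inequality (3.7) says that $D(1)>0$. As shown above, this follows from $\rho(L)<1$. Conversely, $D(1)>0$ and $L_{11}\le1$ force $L_{11},L_{22}<1$. Every complex $\lambda$ with $|\lambda|\ge1$ then satisfies

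$$
|\lambda-L_{11}|\,|\lambda-L_{22}|\ge(1-L_{11})(1-L_{22})>L_{12}L_{21},
$$

so it is not an eigenvalue. ∎

## 4. A smaller gain matrix for positive extrapolation

The condition $\rho(L_\theta)<1$ is sharp for $\theta\in[-1,0]$ [7, Proposition 4.6]. For $\theta\in(0,1]$, [7, Remark 4.7] finds a gap for one linear family and asks whether the theorem is conservative in general. We answer this by varying one block at a time and adapting the standard proof that a reflected resolvent is nonexpansive.

**Proposition 4.1 (Uniform improvement).** *Assume the Lipschitz bounds of Theorem 3.1, let $\theta\in(0,1]$, and put*

$$
\kappa':=\sqrt{\theta^2+(1-\theta^2)\ell_A^2}.
$$

*Then Theorem 3.1 holds with $L(\kappa')$ in place of $L_\theta$, in both its hypothesis and its conclusions. If $\ell_A\ell_BL_H>0$, then $\rho(L(\kappa'))<\rho(L_\theta)$.*

*Proof.* By Remark 3.2, the first claim follows once (3.6) holds for $L(\kappa')$. Pass from $(y,x)$ to $(\tilde y,\tilde x)$ through $(\tilde y,x)$. By the triangle inequality, it suffices to check (3.6) for each step. In the second step only $x$ changes, and (3.3) applies because the two matrices have the same second column.

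In the first step, write $\Delta$ for differences. The arguments of $J_{\alpha A}$ differ by $\Delta y$, so $\|\Delta y^+\|\le\ell_A\|\Delta y\|$. Firm nonexpansiveness gives $\langle\Delta y^+,\Delta y\rangle\ge\|\Delta y^+\|^2$. Therefore

$$
\begin{aligned}
\|\Delta\bar y\|^2
&=(1+\theta)^2\|\Delta y^+\|^2-2\theta(1+\theta)\langle\Delta y^+,\Delta y\rangle+\theta^2\|\Delta y\|^2\\
&\le(1-\theta^2)\|\Delta y^+\|^2+\theta^2\|\Delta y\|^2\\
&\le(\kappa')^2\|\Delta y\|^2.
\end{aligned}
$$

Hence $\|\Delta x^+\|\le\beta\ell_B\kappa'\|\Delta y\|$, as required.

If $\ell_A>0$, then $\kappa'\le\theta+\ell_A<\kappa_\theta$. For $L=L(\kappa)$, the quadratic formula gives

$$
2\rho(L)=L_{11}+L_{22}+\sqrt{(L_{11}-L_{22})^2+4\alpha\beta\ell_A\ell_BL_H\kappa}.
$$

This is strictly increasing in $\kappa$ when $\ell_A\ell_BL_H>0$. ∎

Fix $\alpha,\beta>0$, $\ell_A,\ell_B\in(0,1)$, and $\theta\in(0,1]$. By (3.7), there is a nonempty interval of values of $L_H$ on which $\rho(L(\kappa'))<1\le\rho(L_\theta)$. For these values the original condition fails, yet the iteration converges linearly for every problem with the given bounds. At $\theta=1$, the bracket in (3.7) drops from $3$ to $3-2\ell_A$.

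## Conclusions and future work

Once the comparison inequality is written down, the convergence theorem for triangular splitting reduces to two sign checks. The first determinant gives the weights, the maximum-norm estimate, the componentwise residual bound, and the scalar criterion. The second gives the Hilbert-norm estimate. For positive extrapolation, firm nonexpansiveness enlarges the certified region. We do not claim that the enlarged region is optimal, and determining the exact region is a natural next question.

## Appendix A. Finitely many blocks

Each determinant has a short substitute in higher dimensions. Both are familiar devices: a continuity argument and the sum-of-squares identity for a weighted graph Laplacian. On a product of $m$ Hilbert spaces, let $e(z)\in\mathbb R^m$ be the vector of block norms.

**Proposition A.1 (Finite-block contraction).** *Let a self-map $T$ of this product satisfy (3.6) for a nonnegative $m\times m$ matrix $L$ with $\rho(L)<1$. Then conclusions (i)–(iii) of Theorem 3.1 hold with $L$ in place of $L_\theta$ and $P=\operatorname{diag}(s_i/r_i)$.*

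*Proof.* Fix a vector $f>0$. The function $w(t):=(tI-L)^{-1}f$ is continuous on $(\rho(L),\infty)$. It is positive for large $t$, because $tw(t)\to f$. Moreover, $w(t)\ge0$ implies $tw(t)=Lw(t)+f>0$. The set where $w(t)>0$ is thus nonempty, open, and closed in the interval, so it is the whole interval.

Taking $f=\mathbf 1$ for $L$ and for $L^{\mathsf T}$ gives $w_\gamma,r,s>0$. Letting $f$ tend to each coordinate vector gives $(I-L)^{-1}\ge0$. This replaces (3.4).

The symmetric matrix $N=q^2P-L^{\mathsf T}PL$ has nonpositive off-diagonal entries, and $Nr\ge0$ by (3.5). Hence

$$
v^{\mathsf T}Nv=\sum_i\frac{(Nr)_i}{r_i}v_i^2-\sum_{i<j}N_{ij}r_ir_j\Big(\frac{v_i}{r_i}-\frac{v_j}{r_j}\Big)^2\ge0.
$$

The rest of the proof of Theorem 3.1 is unchanged. ∎

This also covers the multiport theorem [8, Theorem 3.2]. There, (3.3) holds for vectors of port norms, with $\alpha,\beta,\ell_A,\ell_B$ diagonal matrices and $L_H$ a nonnegative matrix of componentwise Lipschitz bounds. The maximum-norm error estimates of that theorem follow from (i) and (2.2). The proof of (i) works for any $w>0$ with $Lw\le\gamma w$, so a positive Perron vector, when one exists, gives the rate $\rho(L)$.
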